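# The Exact Limit of Robust Model Selection from Subset Posterior Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian model selection can be made parallel and robust by computing posterior model probabilities on subsets of the data and taking their geometric median. We determine how much any other use of these probabilities can achieve. In sparse normal regression with $D$ predictors and $R$ subsets, of which a fixed fraction is contaminated, the true model can be found when $\log D/R$ is below a constant given by a convex program, and cannot be found when it is above. A tournament between predictors attains this threshold, whereas the geometric median needs at least $D^{1/2-o(1)}$ subsets even on clean data. We also find the exact threshold for rules that see the raw data. The largest odds of contamination that model probabilities can withstand are exactly the square of the odds that the raw data can withstand.

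## 1. INTRODUCTION

When data are spread over many machines, some of them unreliable, a natural way to choose a model is to let each machine score the candidates and then combine the scores. We study the limits of this approach in the normal linear model
$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),\tag{1}$$
with $N$ observations and $D$ predictors, where the task is to find the predictors with nonzero coefficients.

Zhang, Lam and Lin [1], building on [2, 3], divide the observations into $R$ subsets and take the geometric median of the subset posterior model probabilities. Their error bound decays exponentially in $R$ and survives the contamination of a fraction of the subsets. It requires, however, that a clean subset find the true model by itself with probability above $1/2$. With weak effects and many predictors, no subset can do so. We ask how far this requirement can be relaxed by a better combination rule.

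Our contribution is an exact answer, with matching constants, both for rules that see only model probabilities and for rules that see the raw data (Theorem 1). The two limits differ because model probabilities do not record the sign of an effect, and we find both breakdown points in closed form (Theorem 2). The best rule needs a number of subsets logarithmic in $D$, while the geometric median needs polynomially many (Theorem 3). Finally, we give an example with coarser models in which the requirement of [1] is necessary for every robust rule (Theorem 4).

Some of these effects are known without contamination. Buchholz et al. [4] show that recovering the full marginal likelihood from those of the subsets involves an extra overlap term. The closest lower bound is that of Szabó et al. [5], who prove, up to constants, that combining rotation-invariant test statistics loses a factor $\sqrt R$ in signal detection. Selection from chi-square statistics is treated in [6], and [7] shows that $O(\log D)$ clean machines can recover a support by voting when none can do so alone. Under contamination, [8, 9, 10] give sufficient conditions for support recovery. To our knowledge, no exact threshold under contamination of subsets was known for either of our two classes of rules.

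We borrow clipping, and the device of making two contaminated laws coincide, from robust testing [11, 12]. From information theory we borrow soft covering and likelihood-weighted selection [13, 14], and the idea of a symmetrizing adversary [15].

## 2. MODEL SELECTION ON SUBSETS

Let the rows of $X$ be independent $N(0,I_D)$ vectors, independent of $\epsilon$. The data are divided into subsets $(X_{(j)},Y_{(j)})$, $j=1,\dots,R$, of size $s=N/R$, and $x_{jd}$ denotes column $d$ of $X_{(j)}$. The candidate models are the sets $M$ of exactly $k$ predictors, so they are non-nested. The true model is $S=\{d:\beta_d\ne0\}$.

Put $v^2=\sigma^2+\|\beta\|^2$, and let $\rho_d=\beta_d/v$ be the correlation of predictor $d$ with the response. The parameter space is
$$\Theta=\{(\beta,\sigma):\ \sigma\ge1,\ |S|=k,\ |\rho_d|\ge\mu/\sqrt s\ \text{ for all } d\in S\}.$$
The constant $\mu>0$ is the signal strength within one subset. All limits are taken as $D,R,s\to\infty$ with $k=o(s)$ and $\log k=o(\log D)$. No further relation between $s$ and $D$ is assumed.

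We use the conjugate prior of [1] in centered, isotropic form. Models are equally likely, $\sigma^{-2}\sim\mathrm{Gamma}(a,b)$ and $\beta_M\mid\sigma^2\sim N(0,\sigma^2\tau I)$, with $a,b,\tau$ fixed. The subset likelihood is raised to a power $w\ge1$, which may vary with $D$. Both $w=1$ and $w=R$ are used in [1]. Subset $j$ then reports
$$\pi_j(M)\propto|\Sigma_M|^{-1/2}\Big(b+\frac w2Y_{(j)}^T\Sigma_M^{-1}Y_{(j)}\Big)^{-(a+ws/2)},\qquad \Sigma_M=I+w\tau\sum_{d\in M}x_{jd}x_{jd}^T.\tag{2}$$

Call a summary of a subset *sign-blind* if it is unchanged when any column of $X_{(j)}$ is multiplied by $-1$. The vector $\pi_j$ is sign-blind. So are the other criteria considered in [1]: inclusion probabilities, AIC, BIC and spike and slab model probabilities. A *sign-blind rule* is any function, possibly randomized, of sign-blind summaries of the $R$ subsets.

Fix $0<\nu<1/2$. An adversary who knows the parameter and the data replaces at most $\nu R$ subsets by arbitrary data. We treat two versions, each with a pair of constants $(t,\kappa)$.

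1. *Fixed locations.* The set of replaced subsets is independent of the data. This corresponds to Theorem 4 of [1], where a given group of subsets is left unrestricted. Put $t=\nu/(1-\nu)$ and $\kappa=1-\nu$.
2. *Adaptive locations.* The set may depend on the data. Put $t=2\nu$ and $\kappa=1$.

The *risk* of a rule $\hat S$ is the supremum of $\mathbb P(\hat S\ne S)$ over $\Theta$ and over adversaries.

## 3. A TOURNAMENT BETWEEN PREDICTORS

Let $P=N(0,1)$ and $Q(dx)=e^{\ell(x)}P(dx)$, where $\ell$ is one of
$$\ell_\pm(x)=\log\cosh(\mu x)-\mu^2/2,\qquad \ell_+(x)=\mu x-\mu^2/2.$$
The first choice gives $Q_\pm=\frac12N(\mu,1)+\frac12N(-\mu,1)$ and belongs to sign-blind rules. The second gives $Q_+=N(\mu,1)$ and belongs to the raw data. We omit the subscript when a statement applies to both.

For a law $J$ on $\mathbb R^2$, let $J^T$ be its image under exchange of the coordinates. Put
$$\mathcal K(J)=\mathrm{KL}(J\,\|\,Q\otimes P),\qquad \Delta(J)=\mathrm{TV}(J,J^T),$$
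where total variation takes values in $[0,1]$. Define
$$\Psi(u)=\inf\{\mathcal K(J):\ J\text{ has first marginal }Q,\ \Delta(J)\le u\},\qquad C=\kappa\Psi(t).\tag{3}$$
Here $J$ represents the joint pattern, across subsets, of a true predictor and a false one. The quantity $\mathcal K(J)$ measures how rare such a false predictor is, and $\Delta(J)$ measures how much contamination makes the two interchangeable.

The function $\Psi$ is convex and nonincreasing on $[0,\infty)$. It is finite, since $Q\otimes Q$ is feasible, and it vanishes at $t_*=\Delta(Q\otimes P)$. The following lemma, proved in the Appendix, supplies the score with which we compare two predictors. We write $[u]_\lambda$ for $u$ clipped to $[-\lambda,\lambda]$.

**Lemma 1.** *Suppose $\Psi(t)>0$. There exist $\lambda>0$ and a nonincreasing 1-Lipschitz function $g:\mathbb R\to[-\lambda,\lambda]$ such that, with*
$$G=g\circ\ell,\qquad h=\ell-G,\qquad \phi(x,y)=\Big[\frac{h(x)-h(y)}2\Big]_\lambda,$$
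*we have*
$$\int e^{-\phi(x,y)}P(dy)=e^{G(x)}\ \text{ for all }x,\qquad \int G\,dQ\le-\Psi(t)-\lambda t.\tag{4}$$

The score $\phi$ is antisymmetric and Lipschitz, and depends only on $\mu$ and $t$. Without the term $G$ it would be a clipped log-likelihood ratio as in [11].

**Algorithm 1** (selection from subset model probabilities).

1. Draw disjoint sets of predictors $A$ and $B$ uniformly at random, with $|A|=k-1$ and $|B|=\lceil\log D\rceil$.
2. For every $j$ and $d\notin A$, put $L_{jd}=(2/w)\log\pi_j(A\cup\{d\})$.
3. With $m_0$ the median of $\chi^2_1$, put for $d\notin A\cup B$
$$T_{jd}=\Big(L_{jd}-\operatorname*{med}_{i\in B}L_{ji}+m_0\Big)_+^{1/2}.$$
4. Among predictors outside $A\cup B$, say that $d$ *beats* $d'$ if $\sum_j\phi_\pm(T_{jd},T_{jd'})>0$.
5. Return a set of $k$ of these predictors, each of which beats all those outside the set. If there is no such set, return any model.

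By antisymmetry, at most one set qualifies in the last step. The algorithm uses only ratios of $D-k+1$ probabilities from each subset, and $O(RD^2)$ evaluations of $\phi$.

## 4. EXACT THRESHOLDS AND BREAKDOWN

Our main result is that $C$ is the exact threshold for $\log D/R$. The supporting Lemmas 2–4 are stated and proved in the Appendix.

**Theorem 1 (Exact Threshold).** *Under either version of contamination:*

1. *If $\liminf(\log D)/R>C_\pm$, every sign-blind rule has risk at least $1/2-o(1)$. If $t>t_*$, this holds however fast $R$ grows.*
2. *If $\limsup(\log D)/R<C_\pm$, the risk of Algorithm 1 tends to zero.*
3. *With $Q_+$ in place of $Q_\pm$, Result 1 holds for all rules based on the raw data. If $\limsup(\log D)/R<C_+$, some such rule has risk tending to zero.*

Results 1 and 2 show that the probabilities (2), for any power $w$, have the best threshold among all sign-blind summaries. Procedures that also transmit coefficient estimates are subject to Result 3.

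**Proof of Theorem 1.**

*Proof of 1.* The adversary will find a false predictor that resembles a true one, and then make the two exchangeable. By Lemma 2, choose $J$ with first marginal $Q$ such that
$$\Delta(J)<t,\qquad \kappa\,\mathcal K(J)<\liminf(\log D)/R,\tag{5}$$
and such that $f=dJ/d(Q\otimes P)$ has bounded logarithm. If $t>t_*$, take $f\equiv1$; the second condition in (5) will then not be needed.

*The parameters.* Let $D'=D-k+1$, let $I$ be uniform on $\{1,\dots,D'\}$, and take $S=\{I\}\cup\{D'+1,\dots,D\}$. Set $\sigma=1$, and let every nonzero coefficient equal $\beta_*=\mu/\sqrt{s-k\mu^2}$. This parameter lies in $\Theta$.

Within one subset, let $V$ consist of $Y$ and the last $k-1$ columns. Put
$$U=Y-\beta_*\sum_{d>D'}x_d,\qquad z(x)=x^TU/\|U\|.$$
The law of $V$ does not depend on $I$. Given $(I,V)$, the first $D'$ columns are independent. Those other than $I$ have law $\Gamma=N(0,I_s)$, and column $I$ has law
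$$N\Big(\frac{\beta_*U}{1+\beta_*^2},\ \frac{I_s}{1+\beta_*^2}\Big).\tag{6}$$
Since the rule is sign-blind, we may multiply column $I$ by an independent random sign in each subset, keeping $V$ fixed. The adversary can generate these signs itself, and they do not change the summaries of untouched subsets. Let $\Lambda_V$ be the resulting symmetrization of (6).

We have $s\beta_*^4\to0$ and $\beta_*\|U\|\to\mu$ in probability. Hence the Kullback–Leibler divergence of (6) from $N(\mu U/\|U\|,I_s)$ tends to zero in probability. Symmetrizing both laws gives
$$\mathbb E\,\mathrm{TV}\big(\Lambda_V,\ e^{\ell(z(x))}\Gamma(dx)\big)\to0.\tag{7}$$

Let $J_s$ be the law of $(V,x,y)$ when $V$ has its true law, $x\sim\Lambda_V$, and $y\sim f(z(x),z(y))\Gamma(dy)$. Let $J_s^T$ be the law of $(V,y,x)$. If $\Lambda_V$ were replaced by the second law in (7), the density of $(x,y)$ given $V$, relative to $\Gamma\otimes\Gamma$, would depend only on $(z(x),z(y))$, and this pair would have law $J$. Since $\log f$ is bounded, (7) implies
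$$\Delta_s:=\mathrm{TV}(J_s,J_s^T)\to\Delta(J),\qquad \int\log f(z(x),z(y))\,dJ_s\to\mathcal K(J).\tag{8}$$

*Choosing the false predictor.* For fixed locations, take $\nu'<\nu$ so close to $\nu$ that (5) holds with $\nu'$ in place of $\nu$. Mark each subset independently with probability $\nu'$, and let $\mathcal G$ be the set of unmarked subsets. For adaptive locations, let $\mathcal G$ contain all subsets. The adversary draws $I'\in\{1,\dots,D'\}\setminus\{I\}$ with probabilities proportional to
$$W_d=\prod_{j\in\mathcal G}f\big(z(x_{jI}),z(x_{jd})\big),$$
where $z$ is computed within subset $j$.

Compare this with the following *planted law*, given $\mathcal G$. The pair $(I,I')$ is uniform over ordered distinct pairs, the triples $(V_j,x_{jI},x_{jI'})$ for $j\in\mathcal G$ are independent with law $J_s$, and the remaining columns are independent with law $\Gamma$.

Under both laws, the conditional distribution of $I'$ given $I$ and the data in $\mathcal G$ is proportional to $W_d$. The marginal laws of $I$ and these data have density ratio $\bar W=(D'-1)^{-1}\sum_{d\ne I}W_d$. The total variation between the two laws is therefore $\frac12\mathbb E|\bar W-1|$.

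Given $I$ and all $(V_j,x_{jI})$, the $W_d$ are i.i.d. with mean one. Apply Lemma 3 with $u=\exp\{|\mathcal G|(\mathcal K(J)+\delta)\}$. The quantity $\mathbb E[W_d\mathbf 1\{W_d>u\}]$ is the planted probability that $W_{I'}>u$, and it tends to zero by (8) and Hoeffding's inequality. For small $\delta$, (5) gives $u=o(D')$, except for sets $\mathcal G$ of vanishing total probability. So the two laws are $o(1)$ apart, and we may work under the planted law. If $f\equiv1$, they coincide.

*Making the two predictors exchangeable.* For fixed locations, $(1-\nu')\Delta_s<\nu'$ eventually. Define a probability law $F$ by
$$\nu'F=(1-\nu')(J_s^T-J_s)_++\{\nu'-(1-\nu')\Delta_s\}\,\frac{J_s+J_s^T}2.$$
In each marked subset, draw $(V,x_I,x_{I'})$ from $F$ and the remaining columns from $\Gamma$. Averaging over the marks, the triples are i.i.d. with law $(1-\nu')J_s+\nu'F$. This law is symmetric in its last two arguments, because $J_s+(J_s^T-J_s)_+=\max(J_s,J_s^T)$.

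For adaptive locations, apply to each triple a maximal coupling of $J_s$ with $(J_s+J_s^T)/2$. This changes a subset with probability $\Delta_s/2$, whose limit is below $\nu$. The resulting triples again have a symmetric law.

In both versions, more than $\nu R$ subsets are changed with probability $o(1)$, and on that event the adversary does nothing. Up to $o(1)$ in total variation, the joint law of $(I,I')$ and the observed data is thus invariant under exchange of $I$ and $I'$. Any rule is as likely to return the model indexed by $I'$ as the model indexed by $I$. Its probability of success, averaged over $I$, is at most $1/2+o(1)$.

*Proof of 2.* Take any sequence of parameters in $\Theta$. With probability at least $1-k(k+\log D)/D\to1$, the set $A\cup B$ misses $S$. We condition on such $A$ and $B$. Below, $T_{jd}$ is computed from the uncontaminated data.

Let $\mathcal F_j$ be generated by $Y_{(j)}$ and the columns of subset $j$ in $S\cup A\cup B$. For $d\in S$ and $d'\notin S\cup A\cup B$, put
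$$H_{jd}=\log\mathbb E\big[e^{-\phi(T_{jd},T_{jd'})}\,\big|\,\mathcal F_j\big]\in[-\lambda,\lambda].$$
These variables do not depend on $d'$, and they are i.i.d. over $j$.

The statistic $T_{jd}$ is $\mathcal F_j$-measurable, and $\phi$ is bounded, Lipschitz and even in each argument. So Lemma 4(1) and (4) give $H_{jd}-G(T_{jd})\to0$ in probability. The function $G$ is bounded, continuous and nonincreasing on $[0,\infty)$, and $|\mu'+Z|$ increases stochastically with $\mu'\ge0$ when $Z\sim N(0,1)$. Applying Lemma 4(2) along subsequences on which $\sqrt s|\rho_d|$ converges in $[\mu,\infty]$, we obtain
$$\limsup\ \max_{d\in S}\mathbb EH_{1d}\le\int G\,dQ\le-\Psi(t)-\lambda t.\tag{9}$$

For fixed locations, condition on the replaced set, enlarge it to size $\lfloor\nu R\rfloor$, and let $\mathcal G$ be its complement. For adaptive locations, let $\mathcal G$ contain all subsets. In both versions $n=|\mathcal G|\ge\kappa R$. The observed total score of $d$ against $d'$ is at least
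$$\sum_{j\in\mathcal G}\phi(T_{jd},T_{jd'})-\lambda tn,\tag{10}$$
since the loss is at most $\lambda\nu R$ in the first version and $2\lambda\nu R$ in the second.

Fix $\delta>0$ with $\limsup(\log D)/R<\kappa(\Psi(t)-\delta)$. By (9) and Hoeffding's inequality, the event
$$\sum_{j\in\mathcal G}H_{jd}\le n\{-\Psi(t)-\lambda t+\delta\}\quad\text{for all }d\in S$$
eventually fails with probability at most $k\exp\{-n\delta^2/(8\lambda^2)\}$. This tends to zero because $\log k=o(R)$.

On this event, apply Markov's inequality conditionally on $\mathcal F_1,\dots,\mathcal F_R$. The probability that (10) is nonpositive is at most
$$\exp\Big(\lambda tn+\sum_{j\in\mathcal G}H_{jd}\Big)\le e^{-\kappa R(\Psi(t)-\delta)}.$$
The sum of this bound over the at most $kD$ pairs $(d,d')$ tends to zero. Hence, with probability tending to one, every true predictor beats every false one, and the algorithm returns $S$.

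*Proof of 3.* For the lower bound, omit the random signs in the proof of 1. Then $\Lambda_V$ is the law (6), statement (7) holds with $\ell_+$, and the rest is unchanged.

For the upper bound, take $A=B=\emptyset$ and $T_{jd}=x_{jd}^TY_{(j)}/\|Y_{(j)}\|$. Say that $d$ beats $d'$ if, for some sign $e$, we have $\sum_j\phi_+(eT_{jd},e'T_{jd'})>0$ for both signs $e'$. By antisymmetry, two predictors cannot beat each other.

A false predictor has $T_{jd'}\sim N(0,1)$ given $\mathcal F_j$. For a true predictor, with $e=\operatorname{sgn}\beta_d$,
$$eT_{jd}=|\rho_d|\,\|Y_{(j)}\|/v+\sqrt{1-\rho_d^2}\,Z,\qquad Z\sim N(0,1).\tag{11}$$
This converges in law to $\mu'+Z$ when $\sqrt s|\rho_d|\to\mu'\in[\mu,\infty]$. As $G_+$ is nonincreasing on $\mathbb R$, (9) holds with $eT_{jd}$ in place of $T_{jd}$. The proof of 2 now applies, with an extra factor of two in the union bound. ∎

Next we compare the two thresholds.

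**Theorem 2 (The Cost of Reporting Model Probabilities).**

1. *$C>0$ if and only if $t<t_*$, and*
$$t_*=\operatorname{erf}(\mu/2)\ \text{ for }Q_+,\qquad t_*=\operatorname{erf}(\mu/2)^2\ \text{ for }Q_\pm.$$
2. *For $t\le t_*$,*
$$\tfrac12(t_*-t)^2\le\Psi(t)\le(1-t/t_*)\,\mathrm{KL}(Q\|P),$$
*where $\mathrm{KL}(Q_+\|P)=\mu^2/2$ and $\mathrm{KL}(Q_\pm\|P)\le\min(\mu^2,\mu^4)/2$.*
3. *As $\mu\to\infty$ with $\nu$ fixed, both $C_+$ and $C_\pm$ equal $(1-2\nu+o(1))\mu^2/2$.*

For fixed locations, $t=\nu/(1-\nu)$ is the odds of contamination. Result 1 therefore says that passing from the data to model probabilities squares the tolerable odds. At $\mu=1/2$, for example, the breakdown point falls from $21.7\%$ of the subsets to $7.1\%$.

By Result 2, for small $\mu$ and $t\le t_*/2$, the number of subsets needed has order $\mu^{-4}\log D$ from model probabilities and $\mu^{-2}\log D$ from the raw data. Result 3 shows that the relative difference disappears for strong signals.

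**Proof of Theorem 2.**

*Proof of 2.* For feasible $J$, the triangle inequality gives $t_*\le t+2\,\mathrm{TV}(J,Q\otimes P)$. Pinsker's inequality yields the lower bound. For the upper bound, mix $Q\otimes P$ and $Q\otimes Q$ with weights $t/t_*$ and $1-t/t_*$. Finally, $\mathrm{KL}(Q_\pm\|P)\le\mu^2/2$ by convexity, and the inequality $\log\cosh u\le u^2/2$ gives the bound $\mu^4/2$.

*Proof of 1.* The first assertion follows from 2. Let $\xi\sim N(\mu,1)$ and $\zeta\sim N(0,1)$ be independent. The density ratio of $Q\otimes P$ to its transpose is $e^{\ell(x)-\ell(y)}$, so for both choices of $\ell$,
$$t_*=\mathbb E\operatorname{sgn}\{\ell(\xi)-\ell(\zeta)\}.$$
For $\ell_+$ this is $\mathbb E\operatorname{sgn}(\xi-\zeta)=\operatorname{erf}(\mu/2)$. For $\ell_\pm$ it is
$$\mathbb E\operatorname{sgn}(\xi^2-\zeta^2)=\mathbb E\big[\operatorname{sgn}(\xi-\zeta)\operatorname{sgn}(\xi+\zeta)\big].$$
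The variables $\xi-\zeta$ and $\xi+\zeta$ are independent with law $N(\mu,2)$, which gives the square.

*Proof of 3.* We have $t_*\to1$ and $\kappa(1-t)=1-2\nu$, so 2 gives the upper bound. For the lower bound, let $H=\{y:|y|>\mu-\sqrt\mu\}$. Then $Q(H)\to1$ and $P(H)\le e^{-(\mu-\sqrt\mu)^2/2}$. The second marginal of a feasible $J$ gives $H$ mass at least $Q(H)-t$. By data processing,
$$\mathcal K(J)\ge(Q(H)-t)\log\frac1{P(H)}-\log2\ge(1-t-o(1))\frac{\mu^2}2.\qquad∎$$

The geometric median is far from these limits. Under any Hilbert norm, and with any weights, it lies in the convex hull of the reports. The first part of the next theorem therefore applies to all such medians.

**Theorem 3 (The Geometric Median).** *Let $k$ be fixed, $\log D=o(s)$, and $|\rho_d|=\mu/\sqrt s$ on $S$. Suppose there is no contamination.*

1. *If $R\le D^\gamma$ with $0<\gamma<1/2$ fixed, then with probability tending to one, $S$ is not a mode of any convex combination of $\pi_1,\dots,\pi_R$.*
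2. *For any $R$, the mass that the Euclidean geometric median of $\pi_1,\dots,\pi_R$ gives to $S$ tends to zero in probability.*

**Proof of Theorem 3.**

*Proof of 1.* Put $z_{jd}=x_{jd}^TY_{(j)}/\|Y_{(j)}\|$ and $\delta=1/2-\gamma$. With probability tending to one, the following hold for all $j$:

- the entries of $X_{(j)}^TX_{(j)}/s-I$, and $\|Y_{(j)}\|^2/(sv^2)-1$, are $O(\sqrt{\log D/s})$;
- every false predictor has $z_{jd}^2\le4\log D$, and at least $k$ of them have $z_{jd}^2\ge(2-\delta)\log D$;
- every true predictor has $z_{jd}^2\le(2\gamma+\delta)\log D$.

The first statement follows from Bernstein's inequality and a union bound. For the second, the false $z_{jd}$ are independent standard normal, and the number exceeding the lower level is binomial with mean $D^{\delta/2-o(1)}$. The third follows from (11).

Let $\Xi_M=X_{(j),M}^TX_{(j),M}+I/(w\tau)$. By (2) and the Woodbury identity, for some $c_j$ not depending on $M$,
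$$\frac2w\log\pi_j(M)=c_j-\frac1w\log|\Xi_M/s|-\Big(s+\frac{2a}w\Big)\log\Big(1-\frac{z_{jM}^T\Xi_M^{-1}z_{jM}}{1+2b/(w\|Y_{(j)}\|^2)}\Big).$$
On the event above, this equals $c_j+\sum_{d\in M}z_{jd}^2+o(\log D)$, uniformly in $j$, $M$ and $w\ge1$. Since $(2-\delta)-(2\gamma+\delta)=1$, each subset has a model $M_j$ with
$$\pi_j(M_j)\ge D^{1/2-o(1)}\pi_j(S)>R\,\pi_j(S).\tag{12}$$
Given a convex combination $y=\sum_j\omega_j\pi_j$, choose $j$ maximizing $\omega_j\pi_j(S)$. Then $y(M_j)>R\omega_j\pi_j(S)\ge y(S)$.

*Proof of 2.* Applied to a single subset, the first inequality in (12) shows that $\mathbb E\pi_1(S)\to0$. Hence $\bar\pi=R^{-1}\sum_j\pi_j(S)\to0$ in probability.

Let $y$ be the geometric median, and suppose $p=y(S)>0$. The fraction $q$ of subsets with $\pi_j(S)>p/4$ is at most $4\bar\pi/p$. Set the coordinate $y(S)$ to zero. The distance to each of those reports increases by at most $p$. For every other report, the squared distance decreases by at least $p^2/2$, so the distance decreases by at least $p^2/(4\sqrt2)$.

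The median also minimizes the sum of distances over the whole Euclidean space. Thus $(1-q)p\le4\sqrt2\,q$, which gives $p\le7q$ and $p^2\le28\bar\pi$. ∎

## 5. AN EXAMPLE WITH NO ROOM FOR IMPROVEMENT

Algorithm 1 can follow an individual predictor from one subset to the next, because the models distinguish individual predictors. The theory in [1] also allows models that do not. For these, it can be necessary that each subset succeed alone.

In (1), let $\sigma=1$, and let exactly one predictor $I$ be active, with a known fixed coefficient $\beta_*>0$. For even $D$, consider the two models $M_1:I\le D/2$ and $M_2:I>D/2$. Give $I$ the uniform prior, and let each subset report its two ordinary posterior model probabilities. Put $s_*=2\log D/\log(1+\beta_*^2)$.

**Theorem 4 (Two Coarse Models).** *Fix $0<\delta<1$ and $0<\nu<1/2$. Under either version of contamination:*

1. *If $s\ge(1+\delta)s_*$, the mass that the geometric median gives to the true model tends to one in probability.*
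2. *If $s\le(1-\delta)s_*$, every rule based on the reports has worst-case error probability at least $1/2-o(1)$, however fast $R$ grows.*

So the geometric median works down to the smallest subset size at which any robust combination of these reports works. The obstacle lies in the reports. By Theorems 1 and 2, Algorithm 1 applied to the finer probabilities (2) recovers $I$ itself as soon as $R\ge c\log D$, for any fixed $c>0$.

**Proof of Theorem 4.** Within one subset, let $P_\emptyset$ be the law under which $X$ and $Y$ are independent with their true marginals. Let $W_d$ be the density, relative to $P_\emptyset$, of the law under which $d$ is active. The posterior probability of a model is proportional to the sum of $W_d$ over its half of the predictors.

When $I$ is active, $\log W_I$ is a sum of $s$ i.i.d. terms with mean $\frac12\log(1+\beta_*^2)$. Hence
$$\log W_I=(1+o_P(1))(s/s_*)\log D.\tag{13}$$

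*Proof of 1.* The sum of $W_d$ over the wrong half has mean $D/2$. By (13), a clean subset gives the true model probability $1-o_P(1)$. Since $\nu<1/2$, for each $\varepsilon>0$ more than half of the observed reports give it probability above $1-\varepsilon$, with probability tending to one. With two models, the geometric median is the ordinary median.

*Proof of 2.* Let $\bar P_i$ be the law of a subset when $I$ is uniform in the half belonging to $M_i$. The report is invariant under permutations of the columns within each half. Its law under any fixed $I$ in $M_i$ therefore equals its law under $\bar P_i$.

Under $P_\emptyset$, the $W_d$ are i.i.d. with mean one given $Y$. Lemma 3 with $u=D^{1-\delta/2}$, together with (13), gives $\mathrm{TV}(\bar P_i,P_\emptyset)\to0$. Hence $\eta=\mathrm{TV}(\bar P_1,\bar P_2)\to0$.

Under $M_i$, replace each subset independently, with probability $\nu'=\nu/2$, by a draw from the law $F_i$ given by
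$$\nu'F_i=(1-\nu')(\bar P_{3-i}-\bar P_i)_++\{\nu'-(1-\nu')\eta\}P_\emptyset.$$
The reports then have the same joint law under both models. The budget $\nu R$ is exceeded with probability $o(1)$. ∎

## 6. CONCLUSION

In sparse normal regression, subset posterior model probabilities support robust selection far below the subset size needed by the geometric median. Their limit is $\log D=C_\pm R$, and improving on it requires summaries that are not sign-blind.

Our results assume independent Gaussian predictors and a known model size, and the optimal rule uses $\mu$ and $\nu$. If the contaminating data must be independent of the clean data, the breakdown points for fixed locations are unchanged, since our attack for $t>t_*$ does not inspect the data. We have not determined the exact threshold below breakdown for that weaker adversary.

## 7. APPENDIX

**Proof of Lemma 1.** Let $-\lambda$ be a subgradient of the convex function $\Psi$ at $t>0$. Since $\Psi(t)>0=\Psi(t_*)$, we have $\lambda>0$. Every $J$ with first marginal $Q$ satisfies
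$$\mathcal K(J)+\lambda\Delta(J)\ge\Psi(\Delta(J))+\lambda\Delta(J)\ge\Psi(t)+\lambda t.\tag{14}$$

Let $\mathcal C$ be the set of nonincreasing 1-Lipschitz functions from $\mathbb R$ to $[-\lambda,\lambda]$. It is convex, and compact for locally uniform convergence. Define
$$(\mathcal Tg)(u)=\log\int\exp\Big(-\Big[\frac{u-g(u)-\ell(y)+g(\ell(y))}2\Big]_\lambda\Big)P(dy).$$
For $g\in\mathcal C$, the function $(u-g(u))/2$ is increasing and 1-Lipschitz, so $\mathcal Tg\in\mathcal C$. Pointwise and locally uniform convergence agree on $\mathcal C$, so $\mathcal T$ is continuous by dominated convergence. By the Schauder–Tychonoff theorem, a continuous map of a nonempty compact convex subset of a locally convex space into itself has a fixed point. A fixed point $g$ of $\mathcal T$ satisfies the first part of (4).

Now let $J(dx,dy)=e^{-\phi(x,y)-G(x)}Q(dx)P(dy)$, which has first marginal $Q$. Its density relative to $P\otimes P$ is $p(x,y)=e^{h(x)-\phi(x,y)}$, so
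$$\log\frac{p(x,y)}{p(y,x)}=h(x)-h(y)-2\phi(x,y).$$
This is positive only where $\phi=\lambda$, and negative only where $\phi=-\lambda$. By antisymmetry,
$$\int\phi\,dJ=\frac12\int\phi\,d(J-J^T)=\lambda\Delta(J).$$
Therefore $\mathcal K(J)=-\lambda\Delta(J)-\int G\,dQ$. Substituting in (14) gives the second part of (4). ∎

**Lemma 2.** *For $t,\delta>0$, there is a law $J$ with first marginal $Q$ such that $\Delta(J)<t$, $\mathcal K(J)<\Psi(t)+\delta$, and the logarithm of $f=dJ/d(Q\otimes P)$ is bounded.*

**Proof.** Start from a feasible $J$ with $\mathcal K(J)<\Psi(t)+\delta$. Mixing in a small multiple of $Q\otimes Q$ preserves this inequality and makes $\Delta(J)<t$. Choose a version of $f$ with $\int f(x,y)P(dy)=1$ for all $x$, and put
$$f_m(x,y)=\min\{f(x,y),m\}+1-\int\min\{f(x,y'),m\}P(dy').$$
Each $f_m(x,\cdot)$ is a density relative to $P$. Moreover $f_m\le\min(f,m)+1$ and $f_m\to f$ pointwise. Since $(f+1)\log(f+1)$ is integrable, dominated convergence shows that both strict inequalities hold for large $m$. By convexity they persist for $(1-\varepsilon)f_m+\varepsilon$ with small $\varepsilon>0$. ∎

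The next lemma is the standard truncation argument for soft covering; compare [13, 14].

**Lemma 3.** *Let $W_1,\dots,W_m\ge0$ be conditionally i.i.d. with conditional mean one, given some $\sigma$-field. Their average satisfies, for every $u>0$,*
$$\mathbb E|\bar W-1|\le2\,\mathbb E[W_1\mathbf 1\{W_1>u\}]+\sqrt{u/m}.$$

**Proof.** Split each $W_i$ according to whether it exceeds $u$, and center both parts conditionally. The large parts contribute at most the first term. Each small part has conditional variance at most $u$, so their average contributes at most the second. ∎

**Lemma 4.** *Consider Algorithm 1 on a clean subset $j$, along any sequence of parameters in $\Theta$ and sets $A,B$ disjoint from $S$.*

1. *If $d\notin S\cup A\cup B$, then $T_{jd}=|Z_d|+o_P(1)$, where $Z_d\sim N(0,1)$ is independent of $\mathcal F_j$.*
2. *If $d\in S$ and $\sqrt s|\rho_d|\to\mu'\in[\mu,\infty]$, then $T_{jd}$ converges in law to $|\mu'+Z|$, where $Z\sim N(0,1)$. For $\mu'=\infty$, this means that $T_{jd}\to\infty$ in probability.*

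**Proof.** Drop the index $j$. Let $\Omega=\Sigma_A^{-1}$, and for $d\notin A$ put
$$n_d=x_d^T\Omega x_d+\frac1{w\tau},\qquad \xi_d=\frac{x_d^T\Omega Y}{(Y^T\Omega Y+2b/w)^{1/2}}.$$
The rank-one update formulas for the determinant and the inverse turn (2) into
$$L_d=c-\frac1w\log\frac{n_d}s-\Big(s+\frac{2a}w\Big)\log\Big(1-\frac{\xi_d^2}{n_d}\Big),\tag{15}$$
where $c$ does not depend on $d$.

The matrix $\Omega$ is independent of $(x_d,Y)$, and both $x_d$ and $Y/v$ are standard normal vectors. The matrices $I-\Omega$ and $I-\Omega^2$ are positive semidefinite with trace at most $k=o(s)$. Hence
$$n_d/s,\qquad Y^T\Omega Y/(sv^2),\qquad \|\Omega Y\|^2/(sv^2)$$
all tend to one in probability.

Write $x_d=\rho_dY/v+\sqrt{1-\rho_d^2}\,\eta_d$, where $\eta_d$ is standard normal and independent of $(Y,\Omega)$. Put $Z_d=\eta_d^T\Omega Y/\|\Omega Y\|\sim N(0,1)$. Since $v\ge1$ and $w\ge1$,
$$\xi_d=(1+o_P(1))\sqrt s\rho_d+(1+o_P(1))\sqrt{1-\rho_d^2}\,Z_d.$$
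If $\sqrt s\rho_d$ is bounded, (15) gives
$$L_d-c=(\sqrt s\rho_d+Z_d)^2+o_P(1).\tag{16}$$
If $\sqrt s|\rho_d|\to\infty$, then $-\log(1-u)\ge u$ gives $L_d-c\to\infty$ in probability.

For false predictors $\eta_d=x_d$. Their $Z_d$ are thus i.i.d. standard normal given $Y$ and the columns in $S\cup A$, and those outside $B$ are independent of $\mathcal F_j$. The remainders in (16) are identically distributed over $d\in B$. So the fraction of them exceeding any fixed $\varepsilon>0$ in absolute value tends to zero in probability. As $|B|\to\infty$, it follows that $\operatorname{med}_{d\in B}L_d=c+m_0+o_P(1)$. Both claims now follow from the definition of $T_{jd}$. ∎
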